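# On reducing multi-species spin glasses to vector spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [6], a multi-species spin glass with rational species proportions is turned into a vector spin glass by packing spins into blocks. We prove a converse for bounded, non-deterministic spins. Consider a vector spin glass in which the species overlaps are overlaps of linear images of the spins. If it reproduces the limit free energy for every convex polynomial interaction, then the proportions are rational and these images form a block of independent spins. For spins of constant length, irrational proportions rule out a match of the enriched free energies along any positive affine map of the fields, even for a single interaction, convex or not, and with the vector interaction chosen freely. For spins with invertible covariance, the best $C^4$ approximation of the non-interacting enriched free energy in spin dimension $D$ has the order of the best rational approximation of the proportions. We also construct two non-isometric spin laws in $\mathbb R^{16}$ with the same limit free energy for all mixed $p$-spin interactions in the scalar overlap.

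## 1. Introduction

In [6], the critical point representation of [8] is extended from vector spin glasses to multi-species models. The starting point is an exact reduction. When the species proportions have a common denominator $M$, a block of $M$ spins can be treated as one vector spin. This has two costs: the spin dimension grows with $M$, and irrational proportions are not covered. The second cost is the reason for the approximation argument in [6].

In this work, we show that both costs are unavoidable. This cannot be seen by counting sites, since the vector spin may have any bounded law, the ratio $M$ of the system sizes may be any positive real number, and only limits of free energies are compared. Nevertheless, these limits force the vector spin to carry a whole number of independent spins of each species.

The reason is algebraic. Commutators of the two terms in the Parisi PDE produce the traces of powers of the spin covariance, which count dimensions. They also produce a sum of squares whose vanishing characterizes product measures.

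### 1.1. Setting

#### 1.1.1. Matrices and paths

We write $a\cdot b$ for the entry-wise inner product and $|a|$ for its norm. Let $S^D_+$ be the cone of positive semi-definite $D\times D$ matrices. Fix a finite set $\mathscr S$ of species and integers $\kappa_s\ge1$, and set $\mathbf S_+=\prod_sS^{\kappa_s}_+$.

A *path* is a bounded, right-continuous, increasing map from $[0,1)$ into one of these cones. It is *scalar* if the cone is $\mathbb R_+$. Its supremum norm is $|q|_\infty$, and $q(1)$ is its limit at $1$.

#### 1.1.2. Multi-species models

For each $s$, let $\mu_s$ be a probability measure on $[-1,1]^{\kappa_s}$, with covariance matrix $\Sigma_s$ of rank $r_s$. **Throughout, no $\mu_s$ is a Dirac mass**, so $r_s\ge1$. Let $(I_{N,s})_s$ be partitions of $\{1,\dots,N\}$ with $|I_{N,s}|/N\to\lambda_s>0$. Under $P_N$, the spins are independent and $\sigma_i$ has law $\mu_s$ for $i\in I_{N,s}$. The overlap is
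$$R(\sigma,\sigma')=\Big(N^{-1}\sum_{i\in I_{N,s}}\sigma_i\sigma_i'^{\intercal}\Big)_{s\in\mathscr S}.$$

An *interaction* is an everywhere absolutely convergent power series $\xi$ on $\prod_s\mathbb R^{\kappa_s\times\kappa_s}$, with $\xi(0)=0$, such that $\xi((X_sX_s'^{\intercal})_s)$ is a covariance kernel on $\prod_s\mathbb R^{\kappa_s\times n}$ for every $n$. No convexity is assumed.

Let $\mathfrak R$ be the Ruelle cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\mathfrak R$ and a path $q$, let $H_N(\sigma,\alpha)$ be centered Gaussian with covariance $N\xi(R)+Nq(\alpha\wedge\alpha')\cdot R$. The limit enriched free energy is
$$f_\lambda(\xi,q)=-\lim_{N\to\infty}\frac1N\,\mathbb E\log\iint\exp\big(\sqrt2H_N(\sigma,\alpha)-\operatorname{Var}H_N(\sigma,\alpha)\big)\,dP_N(\sigma)\,d\mathfrak R(\alpha).$$
This is the normalization of [6], with the parameter $t$ absorbed into $\xi$. The limit exists by [12, Theorem 1.1] together with [6, Lemma 2.3 and Corollary 3.2]; see also [4]. We call $f_\lambda(\xi,0)$ the *ordinary* free energy.

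A *vector spin glass* is a model with one species, whose spin law $P$ may have any compact support in $\mathbb R^D$. We denote its limit free energy by $f^{\rm vec}_P(\boldsymbol\xi,\mathbf q)$.

#### 1.1.3. Vector models

A *vector model of dimension $D$* is a triple $\mathsf V=(P,T,M)$, where

- $P$ is a compactly supported probability measure on $\mathbb R^D$;
- $T_s:\mathbb R^D\to\mathbb R^{\kappa_s\times n}$, for $s\in\mathscr S$, are linear maps, with $n$ arbitrary;
- $M>0$ is a real number.

For configurations of $N$ vector spins, the role of the $s$-overlap is played by $(MN)^{-1}\sum_i(T_s\boldsymbol\sigma_i)(T_s\boldsymbol\sigma_i')^\intercal$. More precisely, define the linear map $L$ by
$$L(a)\cdot xx'^\intercal=\sum_sa_s\cdot(T_sx)(T_sx')^\intercal,$$
and set
$$f_{\mathsf V}(\xi,q)=M^{-1}f_P^{\rm vec}(\boldsymbol\xi,Lq),\qquad \boldsymbol\xi=M\xi(M^{-1}L^*\,\cdot\,).$$
We write $X=(X_s)_s=(T_s\boldsymbol\sigma)_s$, where $\boldsymbol\sigma$ has law $P$.

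We say that $\mathsf V$ is of **block type** if every $M\lambda_s$ is an integer and, almost surely,
$$X_s=\sum_{i=1}^{M\lambda_s}\tau_{s,i}\,e_{s,i}^\intercal,\qquad s\in\mathscr S. \tag{1.1}$$
Here $(e_{s,i})_i$ is a deterministic orthonormal family in $\mathbb R^n$ for each $s$, all the $\tau_{s,i}$ are independent, and $\tau_{s,i}$ has law $\mu_s$. The *block model* of [6, Section 3.2] is the case $P=\bigotimes_s\mu_s^{\otimes M\lambda_s}$. Its dimension is $M\sum_s\lambda_s\kappa_s$.

### 1.2. Main results

The first result is a converse to [6, Corollary 3.2].

**Theorem 1.1** (Rigidity). *For a vector model $\mathsf V$ of dimension $D$, the following are equivalent:*

1. *$f_{\mathsf V}(\xi,0)=f_\lambda(\xi,0)$ for every polynomial interaction $\xi$ that is convex on $\mathbf S_+$;*
2. *$f_{\mathsf V}(\xi,q)=f_\lambda(\xi,q)$ for every interaction $\xi$ and every path $q$;*
3. *$\mathsf V$ is of block type.*

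*If they hold, then $\lambda$ is rational, $M$ is a common denominator of its entries, and $D\ge M\sum_s\lambda_sr_s$.*

When every $\Sigma_s$ is invertible, the block model with the least common denominator thus has the smallest possible dimension. For instance, two Ising species with $\lambda_1=k/m$ in lowest terms need dimension exactly $m$.

For a single interaction, ordinary free energies can agree at irrational $\lambda$. This happens if all $\mu_s$ coincide and $\xi$ depends only on $\sum_sR_s$. For spins of constant length, such as Ising, Potts and Heisenberg spins, the enriched free energy excludes such coincidences, even if $\boldsymbol\xi$ is unrelated to $\xi$.

**Theorem 1.2** (One arbitrary interaction). *Assume that each $\mu_s$ is supported on a sphere centered at the origin, and fix an interaction $\xi$. Let $(P,\boldsymbol\xi)$ be any vector spin glass on $\mathbb R^D$, let $\mathbf q_0$ be a path in $S^D_+$, let $L$ be any linear map sending $\mathbf S_+$ into $S^D_+$, and let $M>0$. If*
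$$M^{-1}f^{\rm vec}_P(\boldsymbol\xi,\mathbf q_0+Lq)-f_\lambda(\xi,q)=o\big(|q|_\infty^{1/2}\big)\qquad\text{as }|q|_\infty\to\infty,$$
*then every $M\lambda_sr_s$ is an integer and $D\ge M\sum_s\lambda_sr_s$. In particular, $\lambda$ is rational.*

Here $o$ cannot be replaced by $O$ (Remark 6.1).

Next, we turn to approximation on bounded sets of paths. An approximate reduction that serves all interactions must serve $\xi=0$, so we measure the error there:
$$\operatorname{err}_m(\mathsf V)=\sup\Big\{\Big|\frac{d^j}{d\epsilon^j}(f_{\mathsf V}-f_\lambda)(0,\epsilon q)\Big|:\ 0\le j\le m,\ \epsilon\in[0,1],\ |q|_\infty\le1\Big\}.$$
For $D\ge\max_s\kappa_s$, the best rational approximation available in dimension $D$ is
$$\delta_D(\lambda)=\min\Big\{\Big|\lambda-\frac{k}{\sum_sk_s}\Big|:\ k\in\mathbb Z_{\ge0}^{\mathscr S}\setminus\{0\},\ \sum_sk_s\kappa_s\le D\Big\}.$$

**Theorem 1.3** (Diophantine lower bound). *Assume that every $\Sigma_s$ is invertible, and let $\gamma>0$. There are constants $C,c_\gamma>0$, independent of $D$ and $\lambda$, such that the following holds for $D\ge\max_s\kappa_s$.*

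1. *With the infimum taken over all vector models of dimension at most $D$,*
$$C^{-1}\delta_D(\lambda)\le\inf_{\mathsf V}\operatorname{err}_4(\mathsf V)\le C\delta_D(\lambda).$$
2. *If such a model satisfies $M\ge1$ and $|X|^2\le D$ almost surely, as block models do, then*
$$\operatorname{err}_0(\mathsf V)\ge c_\gamma\big(D^{-4}\delta_D(\lambda)\big)^{1+\gamma}.$$

For two scalar species with a quadratic irrational proportion, the optimal $\operatorname{err}_4$ is therefore of order $D^{-2}$. Part (2) gives only a polynomial lower bound for the uniform error in this case, and we do not determine its sharp order.

Lastly, rigidity fails if one tests only interactions that depend on the scalar overlap $\operatorname{tr}R$.

**Theorem 1.4** (Different spins with the same free energy). *There are probability measures $\nu_+$ and $\nu_-$ on the unit sphere of $\mathbb R^{16}$, not related by any isometry, such that*
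$$f^{\rm vec}_{\nu_+}(\eta\circ\operatorname{tr},\rho\,\mathrm{Id})=f^{\rm vec}_{\nu_-}(\eta\circ\operatorname{tr},\rho\,\mathrm{Id})$$
*for every scalar path $\rho$ and every entire series $\eta(x)=\sum_{j\ge1}\beta_jx^j$ with $\beta_j\ge0$.*

### 1.3. Related works

Approximation by rational proportions appears in [18], and the block reduction in [6]. For non-convex interactions, the limit free energy is now known to exist [12]. It has been identified for centered Ising species [7], spherical species [9], and general bounded spins [4]. As a consequence, rational approximations now converge without convexity. We are not aware of an earlier converse to the block reduction, or of a lower bound on its dimension or accuracy. Reductions to one species for the special class of balanced interactions are studied in [3, 9].

Section 3 uses the control representation and convexity argument of Auffinger and Chen [2], an optimality condition of the kind in [13], and the argument for differentiability of the Parisi formula in [16]. Aronow and Lopatto [1] obtain Ising models with any finite number of steps of replica symmetry breaking by repeatedly adding a monomial of high degree. Lemma 3.4 uses the same mechanism for general spin laws.

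On constant paths, the cascade transform is a relative of the mutual information in a Gaussian channel. Whether the latter determines the input up to isometry is the MMSE conjecture of [11], which is false in general [20]. Ledoux [14] approached that question through the Lie algebra of iterated gradients; see also [15]. This is the closest precedent for Section 4. Replica symmetry breaking supplies two non-commuting flows, which give access to many more invariants.

The example in Theorem 1.4 is built from the definite and indefinite Clifford systems of Ferus, Karcher and Münzner [10]. A similar change of sign produces isospectral manifolds in [19].

### 1.4. Outline of the paper

Section 2 collects facts on the cascade transform. Section 3 shows that ordinary free energies determine it along suitable paths, and Section 4 studies its Taylor coefficients. We prove Theorem 1.1 in Section 5, Theorems 1.2 and 1.3 in Section 6, and Theorem 1.4 in Section 7.

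## 2. Cascade transforms and their mixtures

Write $\psi^{\rm vec}_P=f_P^{\rm vec}(0,\cdot)$, $\psi_\lambda=f_\lambda(0,\cdot)$, $\psi_{\mathsf V}=f_{\mathsf V}(0,\cdot)$, and $\theta_\xi(a)=a\cdot\nabla\xi(a)-\xi(a)$. We use the following known results. By rescaling, they apply to all compactly supported spin laws.

**(F1)** [6, Proposition 4.1 and Lemmas 4.9–4.11]. We have $\psi_\lambda(q)=\sum_s\lambda_s\psi^{\rm vec}_{\mu_s}(q_s)$. The function $\psi_P^{\rm vec}$ equals the free energy of a single spin. It is Lipschitz in $L^1$ and Fréchet differentiable in $L^2$. For each $\xi$, the difference $f_\lambda(\xi,\cdot)-\psi_\lambda$ is bounded.

**(F2)** [6, Proposition 6.1]. If $\xi$ is convex on $\mathbf S_+$, then, with the supremum over all paths,
$$f_\lambda(\xi,q)=\sup_p\Big\{\psi_\lambda(q+\nabla\xi(p))-\int_0^1\theta_\xi(p)\Big\}.$$

**(F3)** [8, Theorem 1.2], [12, Corollary 1.2]. For a vector spin glass, there is a path $\mathbf p$ such that
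$$\mathbf p=\partial\psi_P^{\rm vec}(\nabla\boldsymbol\xi(\mathbf p)),\qquad f_P^{\rm vec}(\boldsymbol\xi,0)=\psi^{\rm vec}_P(\nabla\boldsymbol\xi(\mathbf p))-\int_0^1\theta_{\boldsymbol\xi}(\mathbf p).$$

We also need a derivative bound. By repeated Gaussian integration by parts, the $j$-th derivative of $\epsilon\mapsto\psi^{\rm vec}_P(\epsilon\mathbf q)$ is a universal linear combination of Gibbs averages of products of $j$ covariances. Hence, for $j\ge1$ and $\epsilon\ge0$,
$$\Big|\frac{d^j}{d\epsilon^j}\psi_P^{\rm vec}(\epsilon\mathbf q)\Big|\le C_j\sup_{x\in\operatorname{supp}P}\big(x\cdot\mathbf q(1)x\big)^j. \tag{2.1}$$

For a compactly supported law $\nu$ on $\mathbb R^d$ and a scalar path $\rho$, the *cascade transform* is $\psi_\nu(\rho)=\psi_\nu^{\rm vec}(\rho\,\mathrm{Id})$. Set
$$\phi_\nu(v,x)=\log\int e^{x\cdot y-v|y|^2}d\nu(y),\qquad \mathsf S^m_tu(x)=\frac1m\log\mathbb E\,e^{mu(x+\sqrt{2t}\,g)},$$
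where $g$ is standard Gaussian, and let $\mathsf S^0_tu(x)=\mathbb E\,u(x+\sqrt{2t}\,g)$. Then $\mathsf S_t^m$ is the flow of $\partial_tu=\Delta u+m|\nabla u|^2$, while $\phi=\phi_\nu$ solves
$$-\partial_v\phi=\Delta\phi+|\nabla\phi|^2. \tag{2.2}$$

Let $0=m_0<m_1<\dots<m_k<m_{k+1}=1$, and let $\rho$ equal $t_0+\dots+t_i$ on $[m_i,m_{i+1})$. With $\bar t=\sum_it_i$, the cascade recursion [17, Theorem 2.9] gives
$$\psi_\nu(\rho)=-\mathsf S^{m_0}_{t_0}\cdots\mathsf S^{m_k}_{t_k}\phi_\nu(\bar t,\cdot)(0). \tag{2.3}$$
In particular, $\psi_\nu$ is additive over products and invariant under linear isometric embeddings, and $\psi_{\delta_y}(\rho)=|y|^2\int_0^1\rho$.

A *mixture* is a function $\Psi=\int\psi_\nu\,d\Lambda(\nu)$, where $\Lambda$ is a finite positive measure on the laws supported in a fixed ball of $\mathbb R^d$. It is *non-degenerate* if $\Lambda$ is not concentrated on Dirac masses.

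Mixtures arise as follows. Fix $a,b\in\mathbf S_+$ and write $\sqrt aX=(\sqrt{a_s}X_s)_s$. Let $\nu_g$ be the law of $\sqrt aX$ after tilting by $\exp(\sqrt2g\cdot\sqrt bX-|\sqrt bX|^2)$ and normalizing. Define $\mu_{s,g}$ in the same way from $\mu_s$, $a_s$ and $b_s$. Conditioning on the constant part of the field gives
$$\begin{aligned}\Psi_1(\rho)&:=\psi_\lambda(b+\rho a)-\psi_\lambda(b)=\sum_s\lambda_s\,\mathbb E\,\psi_{\mu_{s,g}}(\rho),\\ \Psi_2(\rho)&:=\psi_{\mathsf V}(b+\rho a)-\psi_{\mathsf V}(b)=M^{-1}\,\mathbb E\,\psi_{\nu_g}(\rho).\end{aligned} \tag{2.4}$$

**Lemma 2.1** (Analyticity). *For each $k$, a mixture is a real-analytic function of the parameters $(t,m)$ in (2.3) on $\{t_i>0,\ 0<m_1<\dots<m_k<1\}$.*

*Proof.* Fix a real parameter $z_0=(t,m)$. We show by induction that each function $u(z,x)$ in the recursion extends holomorphically in $z$ near $z_0$, and that $u(z,x)\to u(z_0,x)$ as $z\to z_0$, uniformly in $x$ and $\nu$. This is clear for $\phi_\nu(\bar t,x)$, since $|y|$ is bounded.

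For the induction step with $m>0$, write
$$\mathsf S_t^mu(z,x)=u(z_0,x)+\frac1m\log\int e^{m(u(z,x+y)-u(z_0,x))}\,\frac{e^{-|y|^2/4t}}{(4\pi t)^{d/2}}\,dy.$$
The functions $u(z_0,\cdot)$ are uniformly Lipschitz. So the integral is holomorphic in $z$, and it converges uniformly to its value at $z_0$, which is bounded away from zero. The last step, with $m_0=0$, is the same without the logarithm. Uniformity allows us to integrate in $\nu$. ∎

## 3. From the free energy to the cascade transform

Fix $a,b\in\mathbf S_+$. If $\eta$ is a polynomial with nonnegative coefficients and $\eta(0)=0$, then
$$\xi(R)=b\cdot R+\eta(a\cdot R) \tag{3.1}$$
is an interaction, and it is convex on $\mathbf S_+$. The goal of this section is the following.

**Proposition 3.1.** *Assume $\sum_sa_s\cdot\Sigma_s>0$. If $f_{\mathsf V}(\xi,0)=f_\lambda(\xi,0)$ for all $\xi$ of the form (3.1), then the mixtures in (2.4) satisfy $\Psi_1=\Psi_2$.*

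The free energy only sees the cascade transform at optimizers of the Parisi formula. We show that these optimizers fill an open set of step paths, for each number of steps.

### 3.1. An optimality condition

Let $\Psi$ be a non-degenerate mixture. Let $\rho$ be a step path, $\pi$ the image of Lebesgue measure under $\rho$, and $\zeta(v)=\pi([0,v])$. For each $\nu$, let $\Phi$ solve
$$-\partial_v\Phi=\Delta\Phi+\zeta|\nabla\Phi|^2,\qquad\Phi(v,\cdot)=\phi_\nu(v,\cdot)\quad\text{for }v\ge\rho(1).$$
Let $dZ_v=2\zeta(v)\nabla\Phi(v,Z_v)\,dv+\sqrt2\,dB_v$ with $Z_0=0$, where $B$ is a Brownian motion. Define
$$U_v=\nabla\Phi(v,Z_v),\qquad\Gamma_\pi(v)=\int\mathbb E|U_v|^2\,d\Lambda,\qquad\chi_\pi(v)=\int_0^v\Gamma_\pi.$$

**Lemma 3.2.** *The function $\Gamma_\pi$ is $C^1$ with $\Gamma'_\pi>0$, and $\Gamma_\pi,\Gamma_\pi'$ are bounded by a constant $\bar\Gamma$ independent of $\pi$. If $\pi_n\to\pi$ weakly with uniformly bounded supports, then $\Gamma_{\pi_n}\to\Gamma_\pi$ in $C^1$ on bounded intervals. For every scalar path $\tilde\rho$,*
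$$\Psi(\tilde\rho)-\int_0^1\chi_\pi(\tilde\rho)\le\Psi(\rho)-\int_0^1\chi_\pi(\rho). \tag{3.2}$$

*Proof.* These are standard properties; see [2, 5]. Spatial derivatives of $\Phi$ are averaged Gibbs cumulants of the spin. They are therefore uniformly bounded and, by Gaussian interpolation, Lipschitz in $\zeta$ for the $L^1$ norm. Itô's formula gives $dU_v=\sqrt2\,\nabla^2\Phi\,dB_v$, so
$$\Gamma_\pi'(v)=2\int\mathbb E|\nabla^2\Phi(v,Z_v)|^2\,d\Lambda.$$
The bounds follow, and the continuity in $\pi$ follows from Grönwall's lemma. For $m\geq0$, the Hessian of $\mathsf S_t^mu$ dominates a weighted average of Hessians of $u$. Hence $\nabla^2\Phi$ never vanishes when $\nu$ is not a Dirac mass, and $\Gamma'_\pi>0$.

For (3.2), we may assume that $\tilde\rho$ is a step path, with associated $\tilde\zeta$ and $\tilde\Phi$. Take $\bar v\ge\max(\rho(1),\tilde\rho(1))$ and set $\tilde Z_v=Z_v+2\int_0^v(\tilde\zeta-\zeta)U$. Itô's formula and completion of the square give
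$$\tilde\Phi(0,0)\ge\mathbb E\Big[\phi_\nu(\bar v,\tilde Z_{\bar v})-\int_0^{\bar v}\tilde\zeta|U|^2\Big], \tag{3.3}$$
with equality if $\tilde\zeta=\zeta$. Since $\phi_\nu(\bar v,\cdot)$ is convex and $U$ is a martingale, we obtain
$$\tilde\Phi(0,0)\ge\Phi(0,0)+\int_0^{\bar v}(\tilde\zeta-\zeta)\,\mathbb E|U|^2.$$
Now use $\psi_\nu(\rho)=-\Phi(0,0)$ and $\int_0^1\chi_\pi(\tilde\rho)=\int_0^{\bar v}(1-\tilde\zeta)\Gamma_\pi$, and integrate in $\nu$. ∎

Given $\pi$ and $\eta$, define on $\mathbb R_+$
$$G(v)=\chi_\pi(v)-v\Gamma_\pi(v)+\eta(\Gamma_\pi(v)),\qquad\omega(v)=\eta'(\Gamma_\pi(v))-v.$$
Then $G'=\Gamma_\pi'\,\omega$. In particular, $G$ decreases on $[\eta'(\bar\Gamma),\infty)$.

**Lemma 3.3** (Optimality). *Suppose that every atom of $\pi$ lies in $(0,\infty)$ and maximizes $G$. Then $p=\Gamma_\pi\circ\rho$ satisfies $\eta'(p)=\rho$, and it maximizes $\Psi(\eta'(\tilde p))-\int_0^1\theta_\eta(\tilde p)$ over scalar paths $\tilde p$.*

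*Proof.* The first claim says that $\omega$ vanishes at the atoms. Given $\tilde p$, set $\tilde\rho=\eta'(\tilde p)$. The convexity of $\eta$ on $\mathbb R_+$ gives $-\theta_\eta(\tilde p)\le\eta(\Gamma_\pi(\tilde\rho))-\tilde\rho\,\Gamma_\pi(\tilde\rho)$. With (3.2), this yields
$$\Psi(\tilde\rho)-\int_0^1\theta_\eta(\tilde p)\le\Psi(\rho)-\int_0^1\chi_\pi(\rho)+\max G.$$
Equality holds for $\tilde p=p$. ∎

### 3.2. An open set of optimizers

Fix $k\ge0$. Let $\Xi$ be the set of polynomials $\sum_{j\ge1}\beta_jx^j$ with all $\beta_j\ge0$, and with $\beta_j>0$ for $j\le2k+2$.

**Lemma 3.4.** *There is a nonempty open set of parameters $(t,m)$, in the domain of Lemma 2.1, such that each corresponding path satisfies the hypothesis of Lemma 3.3 for some $\eta\in\Xi$.*

*Proof.* Consider triples $(\pi,A,\eta)$ with $\operatorname{supp}\pi\subseteq A\subset(0,\infty)$, $|A|\le k+1$ and $\eta\in\Xi$. Call a triple *tight* if every point of $A$ maximizes $G$. Call it *strict* if, in addition, there are no other maximizers and $\omega'<0$ on $A$. Adding $h-h(0)$ to $\eta$, for a polynomial $h$, adds $h\circ\Gamma_\pi$ to $G$ up to a constant, which we ignore.

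We will use the following stability property of a strict triple. Let $G^*=\max G$ and $v_1>\max A$. Perturb the triple so that $G$ changes little in $C^0([0,v_1])$, $\omega$ changes little in $C^1([0,v_1])$, and the points of $A$ move little. If $G=G^*$ and $\omega=0$ still hold on $A$, then $G\le G^*$ still holds on $[0,v_1]$. Indeed, $\omega$ remains strictly decreasing on a fixed interval around each point of $A$, and $G$ remains below $G^*$ outside these intervals.

*Step 1: a tight triple can be made strict.* At points of $A$, we have $\omega=0$ and $\omega'\le0$. It suffices to take $h(x)=-\epsilon\prod_{v\in A}(x-\Gamma_\pi(v))^2$ with small $\epsilon>0$. Its degree is at most $2k+2$, so we stay in $\Xi$.

*Step 2: adding a point.* Let $(\pi,A,\eta)$ be strict with $|A|\le k$. Fix $v_2>v_1>\max A$ and set
$$h_n(x)=\big(x/\Gamma_\pi(v_2)\big)^n-\tilde h_n(x),$$
where $\tilde h_n$ is the Hermite interpolant of degree at most $2|A|-1$ that makes $h_n$ and $h_n'$ vanish on $\Gamma_\pi(A)$. As $n\to\infty$, the coefficients of $\tilde h_n$ tend to zero. Also, $h_n\to0$ in $C^2([0,\Gamma_\pi(v_1)])$ and $h_n(\Gamma_\pi(v_2))\to1$.

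Let $\bar\beta=G^*-G(v_2)+1$ and $G_\beta=G+\beta h_n\circ\Gamma_\pi$. Fix $n$ large. For all $\beta\in[0,\bar\beta]$, the polynomial $\eta+\beta(h_n-h_n(0))$ lies in $\Xi$, and stability gives $G_\beta\le G^*$ on $[0,v_1]$, with equality on $A$.

The maximum of $G_\beta$ over $[v_1,\infty)$ is attained and continuous in $\beta$. It is below $G^*$ at $\beta=0$ and above $G^*$ at $\beta=\bar\beta$. At some intermediate value it equals $G^*$. Adding a maximizer to $A$ gives a tight triple with the same $\pi$ and one more point.

*Step 3: iteration.* Start with $\pi=\delta_1$, $A=\{1\}$ and $\eta=\beta_1x+\epsilon\sum_{j=2}^{2k+2}x^j$, where $\beta_1$ is chosen so that $\omega(1)=0$. For small $\epsilon$, we have $\beta_1>0$ and $\omega'<0$ everywhere, so this triple is strict. Steps 1 and 2 then produce a strict triple $(\delta_1,A,\eta)$ with $|A|=k+1$.

*Step 4: moving atoms and weights.* Let $\tilde A$ be a set of $k+1$ points close to $A$. Let $\tilde\pi$ be supported in $\tilde A$ and close to $\delta_1$, and let $\tilde G,\tilde\omega$ correspond to $(\tilde\pi,\eta)$. Choose $h$ of degree at most $2k+1$ such that
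$$\tilde G+h\circ\Gamma_{\tilde\pi}=G^*\quad\text{and}\quad\tilde\omega+h'\circ\Gamma_{\tilde\pi}=0\qquad\text{on }\tilde A.$$
By Lemma 3.2, $h\to0$ as $(\tilde\pi,\tilde A)\to(\delta_1,A)$. Stability, with $v_1>\eta'(\bar\Gamma)+1$, shows that $(\tilde\pi,\tilde A,\eta+h-h(0))$ is tight. The measures $\tilde\pi$ that charge all $k+1$ points form the required open set. ∎

*Proof of Proposition 3.1.* Taking $\eta=0$ gives $\psi_{\mathsf V}(b)=\psi_\lambda(b)$. Set $F(\eta)=f_\lambda(\xi,0)-\psi_\lambda(b)$. By (F2), applied to both models,
$$F(\eta)=\sup_p\Big\{\Psi_i(\eta'(p))-\int_0^1\theta_\eta(p)\Big\},\qquad i=1,2, \tag{3.4}$$
where $p$ ranges over scalar paths. For $i=2$, the scalar path is $M^{-1}L(a)\cdot\mathbf p$. If $L(a)=0$, then $\Psi_2=0$ and the formula is trivial.

The mixture $\Psi_1$ is non-degenerate. Take $\rho$ and $\eta$ from Lemma 3.4, and let $p_1$ be the maximizer given by Lemma 3.3. By (F3), the supremum for $i=2$ is attained at a path $p_2$ satisfying $p_2=\partial\Psi_2(\eta'(p_2))$.

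Fix $1\le j\le2k+2$ and vary the coefficient $\beta_j=y^2$ near its value $y_0^2>0$. Let $\ell_i(y)$ be the expression in braces in (3.4) at the fixed path $p_i$. Then $\ell_i\le F$, with equality at $y_0$. Moreover,
$$\ell_i'(y_0)=2y_0\Big(\int_0^1p_i\cdot jp_i^{j-1}-(j-1)\int_0^1p_i^j\Big)=2y_0\int_0^1p_i^j.$$
For $i=2$, this uses the critical point relation. For $i=1$, (3.2) shows that $\Psi_1(\eta'(p_1))$ and $\int_0^1\chi_\pi(\eta'(p_1))$ have the same derivative at $y_0$.

At finite $N$, the parameter $y$ multiplies a Gaussian term, and $y^2$ multiplies its variance. The free energy is jointly concave in these two coefficients, and it is Lipschitz in the second uniformly in $N$. Therefore,
$$\ell_1(y_0+\epsilon)+\ell_2(y_0-\epsilon)\le F(y_0+\epsilon)+F(y_0-\epsilon)\le2F(y_0)+C\epsilon^2$$
for small $\epsilon$ of either sign. Hence $\ell_1'(y_0)=\ell_2'(y_0)$.

Thus $p_1$ and $p_2$ have the same moments up to order $2k+2$. A law with $k+1$ atoms is determined by these moments, so $p_1=p_2$. Now (3.4) gives $\Psi_1(\rho)=\Psi_2(\rho)$ on the open set of Lemma 3.4. Lemma 2.1 extends this to all step paths with $k+1$ positive values. Since $k$ is arbitrary, we conclude by density. ∎

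## 4. Commutators and Taylor coefficients

In this section, we determine what the cascade transform reveals about the spin law.

### 4.1. Words in two flows

Let $\mathcal J_d$ be the ring of polynomials in a function $u$ on $\mathbb R^d$ and its partial derivatives. For $F\in\mathcal J_d$, write $F[\phi]$ for the function obtained by substituting $\phi$ for $u$.

For $V\in\mathcal J_d$, let $\mathsf D_V$ be the derivation of $\mathcal J_d$ defined by $\mathsf D_V(\partial^\alpha u)=\partial^\alpha V$. It commutes with spatial derivatives, and
$$[\mathsf D_V,\mathsf D_{V'}]=\mathsf D_{\{V,V'\}},\qquad\{V,V'\}=\mathsf D_VV'-\mathsf D_{V'}V.$$
If $\partial_t\phi=V[\phi]$, then $\partial_tF[\phi]=(\mathsf D_VF)[\phi]$.

Let $\mathcal A$ be the free associative algebra on two letters $\mathsf a,\mathsf b$. It acts on every $\mathcal J_d$ through $\mathsf a=\mathsf D_{\Delta u}$ and $\mathsf b=\mathsf D_{|\nabla u|^2}$. For $w\in\mathcal A$, set $\langle w,\phi\rangle=(wu)[\phi](0)$.

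Put $\mathsf c=\mathsf a+\mathsf b$. Let $\mathcal U$ be the unital subalgebra generated by $\operatorname{ad}_{\mathsf c}^i\mathsf b$ for $i\ge0$, where $\operatorname{ad}_{\mathsf c}=[\mathsf c,\cdot\,]$. It is stable under commutators with $\mathsf b$ and $\mathsf c$, and hence with $\mathsf a$.

Let $\phi(v,x)$ be a smooth solution of (2.2) for small $v\ge0$, with bounded spatial derivatives of every positive order. For small $t_i\ge0$ and $0<m_1<\dots<m_k<1$, set
$$\Theta_\phi(t,m)=\mathsf S^{m_1}_{t_1}\cdots\mathsf S^{m_k}_{t_k}\phi(\bar t,\cdot)(0).$$
By (2.3), $\Theta_{\phi_\nu}=-\psi_\nu$ on step paths with $t_0=0$.

**Lemma 4.1.** *For every $w\in\mathcal U$ homogeneous of degree $j$, there are finitely many coefficients $\alpha_l$ and parameters $(t^l,m^l)$, independent of $d$ and $\phi$, such that*
$$\langle w,\phi(0,\cdot)\rangle=\sum_l\alpha_l\,\frac{d^j}{d\epsilon^j}\Big|_{\epsilon=0}\Theta_\phi(\epsilon t^l,m^l).$$

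*Proof.* The Taylor series of $\Theta_\phi$ at $t=0$ is the pairing of $\phi(0,\cdot)$ with
$$e^{-\bar t\mathsf c}\,e^{t_k(\mathsf a+m_k\mathsf b)}\cdots e^{t_1(\mathsf a+m_1\mathsf b)}.$$
The part of degree $j$ of this series is a polynomial in $(t,m)$. The span of its values on an open set contains all its values. We may therefore use arbitrary real parameters and extract coefficients.

Take $k=2n$, and let the pairs (time, exponent) be alternately $(t_i-s_i,1)$ and $(s_i,2)$. The coefficient of $s_1\cdots s_n$ is
$$e^{-(t_1+\dots+t_n)\mathsf c}\,\mathsf be^{t_n\mathsf c}\cdots\mathsf be^{t_1\mathsf c}=\big(e^{-v_n\operatorname{ad}_{\mathsf c}}\mathsf b\big)\cdots\big(e^{-v_1\operatorname{ad}_{\mathsf c}}\mathsf b\big),$$
where $v_i=t_1+\dots+t_i$. Expanding in the $v_i$ gives every product of generators of $\mathcal U$. ∎

Write $H=\nabla^2u$, and define
$$E_j=\operatorname{tr}H^j,\qquad W=\sum_{\gamma=1}^d\big|[H,\partial_\gamma H]\big|^2.$$

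**Lemma 4.2** (Commutator identities). *We have*
$$\{|\nabla u|^2,E_j\}=2jE_{j+1},\qquad\tfrac1{10}\{E_4,E_1\}-\tfrac15\{E_3,E_2\}=W.$$
*Consequently, $\mathsf D_W$ and $\mathsf D_{E_j}$ for $j\ge2$ are represented by elements of $\mathcal U$ that do not depend on $d$. They are homogeneous of degrees $5$ and $j$, respectively.*

*Proof.* Since $\nabla^2|\nabla u|^2=2H^2+2\nabla u\cdot\nabla H$, we have
$$\mathsf D_{|\nabla u|^2}E_j=2jE_{j+1}+2\nabla u\cdot\nabla E_j.$$
The last term is $\mathsf D_{E_j}|\nabla u|^2$. This proves the first identity.

For the second, all expressions are rotation invariant, so we may assume $H=\operatorname{diag}(h_\alpha)$ at the point considered. From $\mathsf D_{E_j}E_l=l\operatorname{tr}(H^{l-1}\nabla^2E_j)$, we get
$$\frac{\mathsf D_{E_j}E_l}{jl}=\sum_{\alpha,\beta}h_\alpha^{l-1}h_\beta^{j-1}u_{\alpha\alpha\beta\beta}+\sum_{i=0}^{j-2}\sum_{\alpha,\beta,\gamma}h_\alpha^{l-1}h_\beta^ih_\gamma^{j-2-i}u_{\alpha\beta\gamma}^2.$$
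The first sum is symmetric in $(j,l)$ and cancels in the bracket. With $Q_1=\sum h_\alpha^2u_{\alpha\beta\gamma}^2$ and $Q_2=\sum h_\alpha h_\beta u_{\alpha\beta\gamma}^2$, we obtain
$$\{E_4,E_1\}=8Q_1+4Q_2,\qquad\{E_3,E_2\}=12Q_2-6Q_1.$$
The stated combination is $2Q_1-2Q_2=\sum(h_\alpha-h_\beta)^2u_{\alpha\beta\gamma}^2=W$. The last assertion follows from $\mathsf D_{E_1}=\mathsf a$ and the stability of $\mathcal U$. ∎

We now write $\phi_\nu$ also for the log-Laplace transform $\phi_\nu(0,\cdot)$. It is real-analytic, and its Hessian at $0$ is $\operatorname{Cov}\nu$. By Lemmas 4.1 and 4.2, and by (2.1), which allows differentiation under the integral, a mixture determines the numbers
$$\int\operatorname{tr}\big((\operatorname{Cov}\nu)^j\big)\,d\Lambda\quad(j\ge2),\qquad\int W[\phi_\nu](0)\,d\Lambda. \tag{4.1}$$

### 4.2. Three consequences

**Lemma 4.3** (Counting dimensions). *Let $K$ and $K_s$ be positive semi-definite matrices. If $\operatorname{tr}K^j=\sum_sc_s\operatorname{tr}K_s^j$ for all $j\ge2$, then $\operatorname{rank}K=\sum_sc_s\operatorname{rank}K_s$.*

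*Proof.* Apply the hypothesis to a polynomial divisible by $x^2$ that equals $1$ at all nonzero eigenvalues of these matrices. ∎

**Lemma 4.4** (Detecting products). *If $W[\phi_\nu]\equiv0$, then $\nu$ has independent coordinates in some orthonormal basis.*

*Proof.* Let $H=\nabla^2\phi_\nu$. Take a ball on which the number of distinct eigenvalues $h_i$ of $H$ is constant. The spectral projections $\Pi_i$ are smooth there, and
$$\partial_\gamma\Pi_i=\sum_{j\ne i}\frac{\Pi_i(\partial_\gamma H)\Pi_j+\Pi_j(\partial_\gamma H)\Pi_i}{h_i-h_j}.$$
This vanishes because $\partial_\gamma H$ commutes with $H$. So one orthonormal basis diagonalizes $H$ on the ball, and hence everywhere by analyticity. In this basis, $\phi_\nu$ is a sum of functions of one coordinate. ∎

**Lemma 4.5** (Linear independence on the line). *Let $\nu_1,\dots,\nu_J$ be compactly supported laws on $\mathbb R$, no two of which agree up to reflection. If $\sum_jc_j\psi_{\nu_j}=0$, then $c_j=0$ whenever $\nu_j$ is not a Dirac mass.*

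*Proof.* Write $\phi_j=\phi_{\nu_j}$ and $\ell(F)=\sum_jc_jF[\phi_j](0)$. By Lemma 4.1, $\ell(wu)=0$ for $w\in\mathcal U$.

*Step 1: this extends to all $w\in\mathcal A$.* Let $\mathcal F_n=\sum_{i\le n}\mathcal U\mathsf a^i$. Since $[\mathsf a,\mathcal U]\subseteq\mathcal U$, we have $\mathcal F_n\mathcal U\subseteq\mathcal F_n$ and $\bigcup_n\mathcal F_n=\mathcal A$.

Assume the claim on $\mathcal F_n$, and let $w\in\mathcal F_n$. By Lemma 4.2, $\ell(w\,h(u''))=0$ for every polynomial $h$ divisible by $x^2$. Choose $h$ so that $h(x)-x$ vanishes to order greater than $\deg w$ at each positive $\phi_j''(0)$. Then $w(h(u'')-u'')$, evaluated on $\phi_j$ at $0$, vanishes for every non-Dirac $\nu_j$ by the Leibniz rule.

It also vanishes for Dirac masses, because $\mathsf a$ and $\mathsf b$ preserve the ideal generated by $u'',u''',\dots$. Hence $\ell(w\mathsf au)=\ell(wu'')=0$, which proves the claim on $\mathcal F_{n+1}$.

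*Step 2: leaving the origin.* We have $w\mathsf a^iu=\partial^{2i}(wu)$. By Step 1 and analyticity, the function $\sum_jc_j(wu)[\phi_j]$ is odd. Let $(\varphi_l)$ list the distinct functions among the $\phi_j(\pm\,\cdot)$. Since $wu$ commutes with reflection,
$$\sum_l\tilde c_l\,(wu)[\varphi_l]\equiv0\qquad\text{for all }w\in\mathcal A, \tag{4.2}$$
where $\tilde c_l$ is $c_j$ or $2c_j$ for the corresponding $j$.

*Step 3: separating the terms.* Fix a non-affine $\varphi_1$, and let $I=\{l:\varphi_l''\equiv\varphi_1''\}$. The function $\varphi_1$ is Lipschitz and non-affine, so it is not a polynomial. We can thus choose $x$ such that $\varphi_1^{(i)}(x)\ne0$ for all $i\ge2$, and $\varphi_l''(x)\ne\varphi_1''(x)$ for $l\notin I$.

In (4.2), we may take $wu=\mathsf b^ih(u'')$ for any polynomial $h$ with $h(0)=0$. Choose $h$ to agree up to order $i$ with the identity at $\varphi_1''(x)$, and with zero at $\varphi_l''(x)$ for $l\notin I$. Then
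$$\sum_{l\in I}\tilde c_l\,(\mathsf b^iu'')[\varphi_l](x)=0.$$
By induction, $\mathsf b^iu''$ is a polynomial of degree $i$ in $u'$, with coefficients in $u'',u''',\dots$ and leading coefficient $2^iu^{(i+2)}$. It follows that $\sum_{l\in I}\tilde c_l\varphi_l'(x)^i=0$ for all $i\ge0$. The numbers $\varphi_l'(x)$, $l\in I$, are distinct, so these $\tilde c_l$ vanish. ∎

## 5. Rigidity in the general case

*Proof of Theorem 1.1.* Under (1.1), we have $X_sX_s'^\intercal=\sum_i\tau_{s,i}\tau_{s,i}'^\intercal$. So a model of block type has the same free energy as the block model, and (3) implies (2) by [6, Corollary 3.2]. Clearly, (2) implies (1). Under (3), the covariance of $X$ has rank $M\sum_s\lambda_sr_s$, and this is at most $D$.

It remains to deduce (3) from (1). Set $c_s=M\lambda_s$. Proposition 3.1 and continuity in $a$ give
$$\mathbb E\,\psi_{\nu_g}=\sum_sc_s\,\mathbb E\,\psi_{\mu_{s,g}}\qquad\text{for all }a,b\in\mathbf S_+. \tag{5.1}$$
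Hence the numbers in (4.1) agree on the two sides.

Let $\hat P_x$ be the law of $X$ tilted by $e^{x\cdot X-|X|^2}$, and let $\Phi$ be the log-Laplace transform of $\hat P_0$. All these laws have the same support. When $b=\mathrm{Id}$, the measure $\nu_g$ is the law of $\sqrt aX$ under $\hat P_{\sqrt2g}$.

*Step 1: different species are independent.* Let $\mathrm{Id}_s\in\mathbf S_+$ be the identity in species $s$ and zero elsewhere. Use the first quantity in (4.1) with $j=2$ and $b=\mathrm{Id}$. For $s\neq s'$, subtract the identities for $a=\mathrm{Id}_s$ and $a=\mathrm{Id}_{s'}$ from the one for $a=\mathrm{Id}_s+\mathrm{Id}_{s'}$. This gives
$$\mathbb E\,\big|\nabla_{x_s}\nabla_{x_{s'}}\Phi(\sqrt2g)\big|^2=0.$$
So the $X_s$ are independent under $\hat P_0$. Since $e^{-|X|^2}$ factorizes, they are also independent under $P$.

From now on, we fix one species and drop $s$ from the notation. Thus $X\in\mathbb R^{\kappa\times n}$, and $\tau$ has law $\mu$. Let $\mathcal R$ be the range of $\Sigma$, and let $\mathcal W\subseteq\mathbb R^{\kappa\times n}$ be the range of $\operatorname{Cov}X$. Set $\Omega=\{v\in\mathbb R^\kappa:\Sigma v\ne0\}$.

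*Step 2: projections are products.* Taking $a=vv^\intercal$ and $b=0$ in (5.1) gives
$$\psi_{\operatorname{law}(X^\intercal v)}=c\,\psi_{\operatorname{law}(v\cdot\tau)}. \tag{5.2}$$
By Lemma 4.3, $\operatorname{Cov}(X^\intercal v)$ has rank $c$ if $v\in\Omega$, and rank $0$ otherwise. In particular, **$c$ is an integer**, and the columns of every $Z\in\mathcal W$ lie in $\mathcal R$. Taking $a=\mathrm{Id}_s$ and $b=0$ similarly gives $\dim\mathcal W=cr$.

Next, take $a=vv^\intercal$ with $v\in\Omega$, and $b=\mathrm{Id}$. The polynomial $W$ is nonnegative, and it vanishes identically in dimension one. Hence (4.1) gives
$$W\big[y\mapsto\Phi(x+vy^\intercal)\big](0)=0$$
for almost every $x$, and then for every $x$. By shifting $x$, the same holds at every $y$. By Lemma 4.4, under each $\hat P_x$, the vector $X^\intercal v$ has independent coordinates in some orthonormal basis.

The convex hull of its support is therefore a rectangular box of dimension $c$. This box does not depend on $x$, so neither do its unit edge directions $e_1(v),\dots,e_c(v)$. We conclude that
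$$\partial_{ve_i(v)^\intercal}\,\partial_{ve_j(v)^\intercal}\,\Phi\equiv0,\qquad i\ne j. \tag{5.3}$$

*Step 3: the directions do not depend on $v$.* The function $\Phi$ is Lipschitz, so it is a tempered distribution. Let $K$ be the support of its Fourier transform. We first check that $K$ spans $\mathcal W$.

If $Y\perp\mathcal W$, then $\partial_Y^2\Phi=0$, so $Y\perp K$. Conversely, let $Y\perp K$. A tempered distribution has finite order, so $\partial_Y^m\Phi=0$ for some $m$. Since $\partial_Y\Phi$ is bounded, this forces $\partial_Y^2\Phi=0$, that is, $Y\perp\mathcal W$.

For $Z\in K$ and $v\in\Omega$, the vector $Z^\intercal v$ lies in the span of the $e_i(v)$. The symbols of the operators in (5.3) vanish on $K$. Therefore,
$$Z^\intercal v\ \text{ is a multiple of one of the }e_i(v). \tag{5.4}$$
Choose a basis $Z_1,\dots,Z_{cr}$ of $\mathcal W$ inside $K$, and choose $v_0$ with $Z_l^\intercal v_0\ne0$ for all $l$. Set $e_i=e_i(v_0)$. Put $Z_l$ in the $i$-th group if $Z_l^\intercal v_0$ is parallel to $e_i$.

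Suppose that $Z\neq Z'$ belong to the same group. By (5.4), $Z^\intercal v$ and $Z'^\intercal v$ are parallel for $v$ near $v_0$. This is a polynomial condition, so it holds for all $v$. We claim that $Z$ has rank one.

To see this, write $Z'^\intercal v=\vartheta(v)Z^\intercal v$ whenever $Z^\intercal v\ne0$. If $Z^\intercal v$ and $Z^\intercal v'$ are linearly independent, then $\vartheta(v)=\vartheta(v+v')=\vartheta(v')$. If $Z$ had rank at least two, this would make $\vartheta$ constant and $Z'$ a multiple of $Z$. This is impossible for two elements of a basis.

So the $i$-th group lies in $\mathcal Re_i^\intercal$ whenever it has at least two elements. The same inclusion is automatic when $r=1$. Each of the $c$ groups thus has at most $r$ elements, and hence exactly $r$. It follows that the $i$-th group spans $\mathcal Re_i^\intercal$, and
$$\mathcal W=\bigoplus_{i=1}^c\mathcal Re_i^\intercal. \tag{5.5}$$
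For $v\in\Omega$, some $Z_l$ in the $i$-th group has $Z_l^\intercal v$ equal to a nonzero multiple of $e_i$. By (5.4), we may take $e_i(v)=e_i$ for all $v\in\Omega$.

*Step 4: the columns are independent.* Fix $i\ne j$ and write $\partial_{v,v'}=\partial_{ve_i^\intercal}\partial_{v'e_j^\intercal}$. By (5.3) and density, $\partial_{v,v}\Phi=0$ for all $v$. Polarization gives $\partial_{v,v'}\Phi=-\partial_{v',v}\Phi$. Therefore,
$$\partial_{v,v'}^2\Phi=-\partial_{v,v'}\partial_{v',v}\Phi=-\partial_{v,v}\partial_{v',v'}\Phi=0.$$
All derivatives of $\Phi$ of positive order are bounded, and a bounded function that is affine along a direction is constant along it. Using this twice gives $\partial_{v,v'}\Phi=0$.

Hence the vectors $\tau_i=Xe_i$ are independent under $\hat P_0$. By (5.5), $X=\sum_i\tau_ie_i^\intercal+X_0$ for a deterministic $X_0$ with $X_0e_i=0$. Since $|X|^2=\sum_i|\tau_i|^2+|X_0|^2$, the $\tau_i$ are also independent under $P$.

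*Step 5: identification of the laws.* For $v\in\Omega$, (5.2) now reads
$$\sum_{i=1}^c\psi_{\operatorname{law}(v\cdot\tau_i)}+\psi_{\delta_{|X_0^\intercal v|}}=c\,\psi_{\operatorname{law}(v\cdot\tau)}.$$
No $v\cdot\tau_i$ is constant, by (5.5). After collecting equal terms, Lemma 4.5 shows that each $v\cdot\tau_i$ has the law of $v\cdot\tau$ or of $-v\cdot\tau$. The Dirac term must then vanish, so $X_0=0$.

Let $\varphi_i$ and $\varphi$ be the log-Laplace transforms of $\tau_i$ and $\tau$. We have shown that
$$\big(\varphi_i(v)-\varphi(v)\big)\big(\varphi_i(v)-\varphi(-v)\big)=0\qquad\text{on }\Omega.$$
By analyticity, one factor vanishes identically. Replacing $e_i$ by $-e_i$ if needed, $\tau_i$ has law $\mu$. Together with Step 1, this proves (1.1). ∎

## 6. Lower bounds for approximate reductions

### 6.1. Arbitrary interactions

We pass to a limit of large fields, in which the interactions disappear but the dimension count survives.

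*Proof of Theorem 1.2.* Let $\mathscr T\subseteq\mathscr S$ be nonempty, and set $a=\sum_{s\in\mathscr T}\mathrm{Id}_s$ and $c_s=M\lambda_s$. Let $\nu$ be the law of $L(a)^{1/2}\boldsymbol\sigma$ on $\mathbb R^D$. By (F1), the interactions and $\mathbf q_0$ change the free energies by bounded amounts. So the hypothesis gives
$$\psi_\nu(\rho)-\sum_{s\in\mathscr T}c_s\psi_{\mu_s}(\rho)=o\big(|\rho|_\infty^{1/2}\big). \tag{6.1}$$

Fix $t_1,\dots,t_k\ge0$ with $\bar t<1$, and $0<m_1<\dots<m_k<1$. For $\beta>1$, let $\rho_\beta$ start at $0$, jump by $\beta^2t_i$ at $m_i/\beta$, and jump by $\beta^2(1-\bar t)$ at $1/\beta$. Then $|\rho_\beta|_\infty=\beta^2$. Rescaling (2.3) gives
$$-\beta^{-1}\psi_\nu(\rho_\beta)=\mathsf S_{t_1}^{m_1}\cdots\mathsf S_{t_k}^{m_k}\mathsf S^1_{1-\bar t}h_\beta(0),\qquad h_\beta(x)=\beta^{-1}\phi_\nu(\beta^2,\beta x).$$

The functions $h_\beta-h_\beta(0)$ are convex and uniformly Lipschitz. Along a sequence $\beta\to\infty$, they converge locally uniformly to some $h$. Since $\mu_s$ is supported on a centered sphere, the corresponding functions for $\mu_s$ converge to
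$$h_s(x)=\max_{\tau\in\operatorname{supp}\mu_s}x\cdot\tau.$$

Set $\phi(v,\cdot)=\mathsf S^1_{1-v}h$ and $\phi_s(v,\cdot)=\mathsf S^1_{1-v}h_s$. For $v\le1/2$, these are convex in $x$, solve (2.2), and have bounded spatial derivatives of every positive order. The subtracted constants do not depend on $(t,m)$. By (6.1) and dominated convergence, $\Theta_\phi-\sum_{s\in\mathscr T}c_s\Theta_{\phi_s}$ is therefore constant in $(t,m)$. Lemmas 4.1–4.3 yield
$$\operatorname{rank}\nabla^2\phi(0,0)=\sum_{s\in\mathscr T}c_s\operatorname{rank}\nabla^2\phi_s(0,0).$$

It remains to compute the ranks on the right. By convexity of $h_s$, the quantity $\partial_y^2\phi_s(0,0)$ is at least the variance of $\partial_yh_s$ under a probability measure with positive density. If it vanishes, then $h_s$ is affine along $y$, so $y\cdot\tau$ is constant on $\operatorname{supp}\mu_s$. The converse is clear. Hence the rank is $r_s$.

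Thus $\sum_{s\in\mathscr T}M\lambda_sr_s$ is an integer not exceeding $D$. Take $\mathscr T=\{s\}$ and $\mathscr T=\mathscr S$. ∎

**Remark 6.1.** Let $\mu$ be uniform on $\{-1,1\}$. Comparison with $\delta_1$, and the equality case of (3.3) with $\log\cosh x\le|x|$, give
$$\int_0^1\rho-\sqrt{2|\rho|_\infty}\le\psi_\mu(\rho)\le\int_0^1\rho+\log2.$$
Suppose that all species have law $\mu$. Take $P$ uniform on $\{-1,1\}^{\mathscr S}$, $L(a)=\operatorname{diag}(\lambda_sa_s)$ and $M=1$. The error in Theorem 1.2 is then $O(|q|_\infty^{1/2})$ for every $\lambda$. So that theorem is sharp in the order of the error.

### 6.2. The Diophantine bound

*Proof of Theorem 1.3.* Take the block model whose proportions $\lambda'$ attain $\delta_D(\lambda)$. Its error at $\xi=0$ is $\sum_s(\lambda'_s-\lambda_s)\psi^{\rm vec}_{\mu_s}(q_s)$. So (2.1) gives the upper bound in (1).

For the lower bound, let $\varepsilon=\operatorname{err}_4(\mathsf V)$. Fix $a\in\mathbf S_+$ such that each $\sqrt{a_s}\,\Sigma_s\sqrt{a_s}$ is an orthogonal projection. Set $d(a)=\sum_s\lambda_sa_s\cdot\Sigma_s$ and $K=\operatorname{Cov}(\sqrt aX)$. By Lemmas 4.1 and 4.2,
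$$\big|\operatorname{tr}K^j-Md(a)\big|\le C_aM\varepsilon,\qquad j=2,3,4.$$
For every $x\ge0$, we have
$$\big|3x^2-2x^3-\mathbf 1_{\{x>1/2\}}\big|\le8x^2(1-x)^2.$$
Let $n(a)\le D$ be the number of eigenvalues of $K$ larger than $1/2$. Summing the last inequality over the eigenvalues gives
$$|n(a)-Md(a)|\le C_a'M\varepsilon.$$

First apply this with $a$ equal to $v_sv_s^\intercal$ in species $s$ and zero elsewhere, where $v_s\cdot\Sigma_sv_s=1$. Then apply it with $a=(\Sigma_s^{-1})_s$. We obtain nonnegative integers $k_s$ and $n_0\le D$ such that
$$|k_s-M\lambda_s|\le CM\varepsilon,\qquad\Big|n_0-M\sum_s\lambda_s\kappa_s\Big|\le CM\varepsilon. \tag{6.2}$$

Rounding shows that $\delta_D(\lambda)\le C/D$. So we may assume $\varepsilon\le c/D$ for a small constant $c$. The second bound in (6.2) then gives $M\le2D$, and hence $M\varepsilon\le2c$. Consequently, the integers $\sum_sk_s\kappa_s$ and $n_0$ differ by less than one, so $\sum_sk_s\kappa_s\le D$.

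The first bound in (6.2) shows that $k\ne0$ and $|k/\sum_sk_s-\lambda|\le C\varepsilon$. Thus $\delta_D(\lambda)\le C\varepsilon$, which proves (1).

For (2), let $h(\epsilon)=(f_{\mathsf V}-f_\lambda)(0,\epsilon q)$ with $|q|_\infty\le1$, and fix $m>4$. By (2.1), $|h^{(m)}|\le C_mD^m$. The Landau–Kolmogorov inequality on $[0,1]$ gives
$$|h^{(j)}|\le C_m\big(\ell^{-j}\operatorname{err}_0(\mathsf V)+\ell^{m-j}D^m\big),\qquad j\le4,\quad0<\ell\le1.$$
We may assume $\operatorname{err}_0(\mathsf V)\le1$. Take $\ell=D^{-1}\operatorname{err}_0(\mathsf V)^{1/m}$, or let $\ell\to0$ if this is zero. Then
$$\operatorname{err}_4(\mathsf V)\le C_mD^4\operatorname{err}_0(\mathsf V)^{1-4/m}.$$
Combining this with (1) and taking $m$ large proves (2). ∎

## 7. Two spin laws with the same free energy

*Proof of Theorem 1.4.* Identify $\mathbb R^4$ with the quaternions, and let $\ell_z$ be left multiplication by $z$. On $\mathbb R^8$, let $\gamma_1,\dots,\gamma_4$ be the matrices
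$$\begin{pmatrix}0&\ell_z\\ \ell_z^\intercal&0\end{pmatrix},\qquad z=1,\mathrm i,\mathrm j,\mathrm k,$$
and let $\gamma_5=\gamma_1\gamma_2\gamma_3\gamma_4$. These are five anticommuting symmetric involutions. They have trace zero, and $\gamma_1\cdots\gamma_5=\mathrm{Id}$.

On $\mathbb R^{16}$, set $J_i^\pm=\gamma_i\oplus(\pm\gamma_i)$. For a unit vector $z\in\mathbb R^5$, the matrix
$$\Pi^\pm_z=\tfrac12\Big(\mathrm{Id}+\sum_iz_iJ_i^\pm\Big)$$
is an orthogonal projection of rank $8$. Define $\nu_\pm$ by drawing $z$ uniformly from the unit sphere of $\mathbb R^5$, and then drawing a uniform unit vector in the range of $\Pi^\pm_z$.

*Step 1: the free energies agree.* Let $Y^\pm(x)=(|x|^2,(x\cdot J_i^\pm x)_{i\le5})\in\mathbb R^6$. Call a pair of functions $(u_+,u_-)$ *matched* if $u_\pm=F\circ Y^\pm$ for one function $F$. The quantity $|\Pi_z^\pm x|^2$ is the same linear function of $Y^\pm(x)$ for both signs. Hence $\phi_{\nu_+}(v,\cdot)$ and $\phi_{\nu_-}(v,\cdot)$ are matched.

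Every linear function of $Y^\pm(x)$ has the form $\alpha|\Pi_z^\pm x|^2+\alpha'|\Pi_{-z}^\pm x|^2$, with $\alpha,\alpha',z$ independent of the sign. The two projections are complementary and have rank $8$. By rotation invariance of the Gaussian law, the characteristic function of $Y^\pm(x+\sqrt{2t}\,g)$ thus depends only on $Y^\pm(x)$, in the same way for both signs.

So every $\mathsf S_t^m$ preserves matched pairs. By (2.3) and density, $\psi_{\nu_+}=\psi_{\nu_-}$. By (F2), both free energies in the theorem equal
$$\sup_p\Big\{\psi_{\nu_\pm}(\rho+\eta'(p))-\int_0^1\theta_\eta(p)\Big\},$$
where $p$ ranges over scalar paths.

*Step 2: the laws are not isometric.* Both laws are centered, so an isometry between them would be linear. With $F_\pm(x)=\sum_i(x\cdot J^\pm_ix)^2$, we have
$$\int(x\cdot\sigma)^4\,d\nu_\pm(\sigma)=\frac3{320}\Big(|x|^4+\frac15F_\pm(x)\Big).$$
Moreover, $\nabla^2F_\pm(x)=4\mathcal K_\pm(xx^\intercal)$, where $\mathcal K_\pm$ acts on symmetric matrices by
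$$\mathcal K_\pm Q=\sum_i\big(2J_i^\pm QJ_i^\pm+(Q\cdot J_i^\pm)J_i^\pm\big).$$
An isometry between the laws would therefore conjugate $\mathcal K_+$ to $\mathcal K_-$. Now
$$Q\cdot\mathcal K_\pm Q+10|Q|^2=\sum_i\Big(|QJ_i^\pm+J_i^\pm Q|^2+(Q\cdot J_i^\pm)^2\Big).$$
So $-10$ is an eigenvalue of $\mathcal K_\pm$ exactly when some nonzero symmetric $Q$ anticommutes with every $J_i^\pm$.

For the minus sign, the matrix exchanging the two copies of $\mathbb R^8$ does so. For the plus sign, such a $Q$ would anticommute with $J_1^+\cdots J_5^+=\mathrm{Id}$, which is impossible. Hence the two laws are not isometric. ∎
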